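# TILT ONE PAIR: A SHORT PROOF OF THE ZEROS-AND-LANDSCAPE THEOREM FOR AGI-TPT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AGI-TPT regularizer charges each pair of unit class vectors for the squared excess of its cosine over a fixed level. Its main theorem identifies the zeros of this loss and shows that every rank-deficient local minimizer is a zero. The known proof of the landscape statement builds a positive semidefinite optimality certificate. We replace the certificate by one move: tilt the pair under the largest force in opposite directions along an unused axis. One scalar derivative shows that the loss falls, with no multipliers, matrix inequalities or convexity. For the zeros, we reduce the known Radon-point argument to two substitutions in one inequality. The complete proof takes under a page and relies on no cited result. The same move proves the companion theorem on merged classes and extends it to $N=2D$, for $N$ classes in dimension $D\ge2$. As a consequence, there are no spurious local minima for $N\le D+1$.

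## 1 INTRODUCTION

A zero-shot classifier represents $N$ classes by unit vectors in $\mathbb R^D$, and test-time adaptation can draw these vectors together. AGI-TPT (Anonymous, 2026) counters this by penalizing every pairwise cosine above a level $c$. Theorem 7 of that paper, its main guarantee, has two parts. The zeros of the penalty are the best-separated configurations, and a local minimizer that does not span $\mathbb R^D$ is a zero.

Each part has an established proof. The first rests on a Radon point, as in Alcala et al. (2026). The second follows the theory of low-rank semidefinite optimization (Burer & Monteiro, 2003; Journée et al., 2010), which certifies a local minimizer as optimal among all correlation matrices. The theorem asks for less. It is enough to find one way downhill whenever the loss is positive, and the closest pair of classes always provides one.

**Contributions.**

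- *The landscape from one derivative.* An explicit motion of two vectors replaces the semidefinite argument (section 3.2). This is the main simplification.
- *The zeros from one inequality.* We shorten the Radon-point argument and obtain within it the bounds that earlier proofs cite or prove separately (section 3.1).
- *Consequences of the same move.* It also handles merged classes and non-convex penalties, and it leads to the full-rank case $N=D+1$ (section 3.3).

**The complete proof of the main theorem is appendix A.** It needs only the notation of section 2.

## 2 SETUP, AND WHAT IS TO BE PROVED

**Configurations.** Let $N\ge2$, and let $T=(t_1,\dots,t_N)$ be unit vectors in $\mathbb R^D$ with cosines $s_{ij}=\langle t_i,t_j\rangle$. The rank of $T$ is the dimension of their span. Put

$$Z(c)=\{T: s_{ij}\le c\text{ for all }i\ne j\},\qquad c^\star=\min_T\max_{i\ne j}s_{ij}.$$

A *regular simplex* is a configuration with $s_{ij}=-\frac1{N-1}$ for all $i\ne j$. The *one-vs-rest separation* is

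$$\rho(T)=\min_k\operatorname{dist}(t_k,C_k),\qquad C_k=\operatorname{conv}\{t_j:j\ne k\}.$$

Its maximizers are called *Softmax Codes* (Jiang et al., 2024).

**Loss and force.** At level $c$, put

$$E(T)=\sum_{i<j}\varphi(s_{ij}),\qquad \varphi(x)=[\max(x-c,0)]^2 .$$

The AGI-TPT loss is $2E/N^2$, so we work with $E$. The *force* $F(x)=\varphi'(x)=2\max(x-c,0)$ is zero for $x\le c$ and positive for $x>c$. Local minimizers are taken in $(S^{D-1})^N$ and need not be strict.

**Theorem 1** (Zeros and landscape; Theorem 7 of Anonymous, 2026; proof in appendix A)**.**

(i) *The zero set of $E$ is $Z(c)$. At the level $c=c^\star$ it has the following form.*

- *If $N\le D+1$, then $c^\star=-\frac1{N-1}$ and the zeros are the regular simplices.*
- *If $D+2\le N\le2D$, then $c^\star=0$, the maximum of $\rho$ is $1$, and the zeros are exactly the configurations with $\rho=1$, that is, the Softmax Codes.*

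(ii) *For all $N$, $D$ and $c\ge-\frac1{N-1}$, a local minimizer of $E$ of rank less than $D$ is a zero. In particular, all local minimizers are global when $N<D$.*

## 3 THE ARGUMENT: TEST TWO POINTS, TILT ONE PAIR

### 3.1 Step 1 (zeros): which points to test

Expanding a square turns $\rho\ge1$ into the inequality $2\langle t_k,p\rangle\le\|p\|^2$ for all $k$ and all $p\in C_k$. This form is linear in $t_k$, so it can be averaged over classes. Testing it at a Radon point forces that point to be the origin. Testing it at $\varepsilon t_j$ then forces $s_{kj}\le0$. The same Radon point gives $c^\star\ge0$ and $\rho\le1$.

### 3.2 Step 2 (landscape): which pair to tilt

Suppose all classes lie in a hyperplane. Lift one class above it and lower another below it by the same angle. The two separate from each other, and their cosines with the remaining classes shrink toward $0$.

For $c\ge0$ no term of the loss can rise. The difficulty is a negative level, where a negative cosine may be penalized and shrinking it costs something.

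The choice of pair controls this cost. Take the pair under the largest force, and let $s$ be its cosine. Its own penalty falls at rate $2(1+s)F(s)$. Each of the $2(N-2)$ other affected penalties rises at rate at most $F(s)/(N-1)$. The net rate of decrease is therefore at least

$$2F(s)\Big(s+\frac1{N-1}\Big),$$

which is positive because $s>c\ge-\frac1{N-1}$. The count produces exactly the threshold in the theorem.

### 3.3 What else the tilt gives

The following results are not needed for theorem 1. When two classes coincide, the gain from tilting them is large enough that the axis need not be unused.

**Theorem 2** (Merged classes; proof in appendix B.1)**.** *Let $D\ge2$, $N\le2D$ and $c=c^\star$. No local minimizer of $E$ has two equal vectors.*

This contains Theorem 8 of Anonymous (2026), which assumes $N\le2D-1$. That paper also leaves open whether full-rank spurious minima exist for $N\ge D$. In the simplex regime they do not.

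**Corollary 3** (No spurious minima up to $D+1$ classes; proof in appendix B.2)**.** *Let $D\ge2$, $N\le D+1$ and $c=c^\star$. Every local minimizer of $E$ is a regular simplex.*

*Remark 4* (Convexity is not needed). Appendix A.2 uses only the sign of the force. It applies word for word to any differentiable $\varphi$ on $[-1,1]$ with $\varphi=\varphi'=0$ on $[-1,c]$ and $\varphi'>0$ on $(c,1]$. An example is the saturating penalty $1-\exp(-[\max(x-c,0)]^2/\tau)$ with $\tau>0$.

## 4 RELATED WORK

**Low-rank optimization.** Journée et al. (2010, Theorem 6 of the arXiv version), building on Burer & Monteiro (2003), show that a rank-deficient local minimizer of a factored convex problem solves the convex problem. Their Corollary 7 also covers the case $N=D$ of corollary 3.

Anonymous (2026, appendix E.2) proves theorem 1(ii) by this method, in four stages:

1. Stationarity gives a multiplier matrix.
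2. A second-order expansion along curves indexed by $z\in\mathbb R^N$ shows that this matrix is positive semidefinite.
3. Convexity and a trace inequality give optimality over all correlation matrices.
4. The Gram matrix of the simplex shows that the optimal value is zero.

Up to reparametrization, our tilt is the curve $z=e_1-e_2$ of stage 2. Our observation is that this single curve, placed at the pair of largest force, descends from every rank-deficient configuration of positive loss, stationary or not. That removes stages 1, 3 and 4 and reduces stage 2 to a first derivative. For theorem 2, the symmetric split and the averaging over directions come from appendix E.3 of the same paper. We replace its case-by-case expansion by one inequality.

**Energy on the sphere.** The closest geometric argument we know is that of Dragnev (2015, Theorem 1.6) and Dragnev & Musin (2019, Theorem 2.3), who also move two points into an unused dimension. The latter result concerns strictly convex potentials and $N\ge D+2$. Their rotation keeps the cosine of the two points fixed and gains from convexity in the other terms, so it gains nothing when all cosines are equal. Our move gains on the pair itself. It therefore needs no convexity, no restriction on $N$ and no separate equiangular case.

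**Codes.** The values of $c^\star$ are due to Rankin (1955), and our derivations of them are standard. The bound $\rho\le1$ is Lemma C.9 of Jiang et al. (2024). Alcala et al. (2026, Theorem 2) identify Softmax Codes with optimal spherical codes for $D+2\le N\le2D$. Their proof cites those two results and adds two lemmas built on Radon's theorem (Radon, 1921). Anonymous (2026) also uses a Radon point, together with a separation lemma, the nearest-point property of convex sets and a block-structure lemma for $c^\star$.

Appendix A.1 is a compression of these proofs. The ideas of forcing the Radon point to the origin and then using the segment from $0$ to $t_j$ are already in Alcala et al. (2026).

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The tilt uses the pairwise, one-sided form of the loss, so it does not replace the theorem of Journée et al. for general convex functions of the Gram matrix. Like the original theorem, our results concern freely moving vectors rather than features produced by a prompt. We do not decide whether full-rank spurious minima exist for $N\ge D+2$.

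**Conclusion.** The zeros-and-landscape theorem follows at full strength from a sum of squares, one linear dependence and one derivative. The proof also names a way out of every rank-deficient configuration of positive loss: tilt its closest pair.

## A PROOF OF THE MAIN THEOREM

### A.1 The zeros (theorem 1(i))

The penalty $\varphi$ is non-negative and vanishes exactly on $(-\infty,c]$, so the zero set of $E$ is $Z(c)$.

*The case $N\le D+1$.* We have

$$0\le\Big\|\sum_kt_k\Big\|^2=\sum_{i\ne j}\Big(s_{ij}+\frac1{N-1}\Big).$$

So if no cosine exceeds $-\frac1{N-1}$, all of them equal it. Such a configuration exists: normalize the vectors $e_k-\frac1N\mathbf 1\in\mathbb R^N$, which span $N-1\le D$ dimensions. Hence $c^\star=-\frac1{N-1}$, and $Z(c^\star)$ consists of the regular simplices.

*The case $D+2\le N\le2D$.* The vectors $(t_k,1)\in\mathbb R^{D+1}$ are linearly dependent. Separating the coefficients of a dependence by sign and rescaling gives two equal convex combinations over disjoint index sets:

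$$w=\sum_{i\in A}a_it_i=\sum_{j\in B}b_jt_j .$$

Each index $k$ is absent from $A$ or from $B$, so $w\in C_k$ for every $k$. Since $0\le\|w\|^2=\sum_{i\in A,\,j\in B}a_ib_js_{ij}$, some pair has a non-negative cosine. Any $N$ of the vectors $\pm e_1,\dots,\pm e_D$ lie in $Z(0)$, so $c^\star=0$.

Expanding $\|t_k-p\|^2$ shows that $\rho(T)\ge1$ is equivalent to

$$2\langle t_k,p\rangle\le\|p\|^2\qquad\text{for all }k\text{ and all }p\in C_k.\tag{1}$$

If $T\in Z(0)$, the left side is non-positive, so (1) holds.

Conversely, assume (1). Take $p=w$ and average over $k\in A$ with weights $a_k$. This gives $2\|w\|^2\le\|w\|^2$, so $w=0$. Every $C_k$ thus contains $0$, which gives $\rho(T)=1$. It also contains $\varepsilon t_j$ for $j\ne k$ and $0<\varepsilon\le1$. Taking $p=\varepsilon t_j$ gives $2s_{kj}\le\varepsilon$ for all such $\varepsilon$, so $T\in Z(0)$.

Hence $\rho=1$ on the non-empty set $Z(0)$, and $\rho<1$ elsewhere. $\square$

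### A.2 The landscape (theorem 1(ii))

Let $\operatorname{rank}T<D$ and $E(T)>0$. Number the classes so that the pair $(1,2)$ has the largest force, and write $s=s_{12}$. Then $F(s)>0$, so $s>c$.

Choose a unit vector $u$ orthogonal to every $t_k$. For $0\le r\le1$, let $T_r$ be $T$ with $t_1,t_2$ replaced by the unit vectors

$$r\,t_1+\sqrt{1-r^2}\,u,\qquad r\,t_2-\sqrt{1-r^2}\,u.\tag{2}$$

This is a continuous path with $T_1=T$. Up to terms independent of $r$, the loss $E(T_r)$ equals

$$g(r)=\varphi\big(r^2(1+s)-1\big)+\sum_{i\le2<k}\varphi(r\,s_{ik}).$$

Put $\gamma=\min(c,0)$, so that $-\frac1{N-1}\le\gamma\le0$ and $s>\gamma$. The force $F(s_{ik})$ lies in $[0,F(s)]$ and vanishes unless $s_{ik}>\gamma$. Hence

$$s_{ik}F(s_{ik})\ge\gamma F(s_{ik})\ge\gamma F(s).\tag{3}$$

Applying this to the $2(N-2)$ terms of the sum gives

$$g'(1)=2(1+s)F(s)+\sum_{i\le2<k}s_{ik}F(s_{ik})\ \ge\ 2F(s)\big(1+s+(N-2)\gamma\big)\ >\ 0,\tag{4}$$

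because $1+s+(N-2)\gamma>1+(N-1)\gamma\ge0$. So $E(T_r)<E(T)$ for all $r<1$ close to $1$, and $T$ is not a local minimizer.

If $N<D$, every configuration has rank less than $D$. Every local minimizer is then a zero, and hence global. $\square$

## B PROOFS OF THE CONSEQUENCES

### B.1 Merged classes (theorem 2)

By theorem 1(i), $-\frac1{N-1}\le c\le0$, so $\gamma=c$. Let $t_1=t_2$. This pair has $s=1$ and the largest force, $F(1)\ge2$. The estimate (4) for the function $g$ does not use the rank, so $g'(1)\ge4\big(2+(N-2)c\big)$.

Averaging over an orthonormal basis of $t_1^\perp$ gives a unit vector $u\perp t_1$ with

$$\beta:=\sum_{k\ge3}\langle u,t_k\rangle^2\le\frac1{D-1}\sum_{k\ge3}(1-s_{1k}^2)\le\frac{N-2}{D-1}.\tag{5}$$

Apply the tilt (2) with this $u$. The two moved vectors have cosine $2r^2-1$ with each other, and cosines $rs_{1k}\pm\sqrt{1-r^2}\,\langle u,t_k\rangle$ with $t_k$. The function $\varphi(x)-x^2$ is concave, so $\varphi(x+y)+\varphi(x-y)\le2\varphi(x)+2y^2$. Therefore

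$$E(T_r)-E(T)\le g(r)-g(1)+2(1-r^2)\beta .$$

The right side vanishes at $r=1$, where its derivative is at least $4\big(2+(N-2)c-\beta\big)$. If this number is positive, $T$ is not a local minimizer.

- For $N\le D+1$ it is positive, since $2+(N-2)c=\frac N{N-1}>1\ge\beta$.
- For $D+2\le N\le2D$ we have $c=0$, and (5) gives $\beta<2$ unless $N=2D$ and $s_{1k}=0$ for all $k\ge3$.

In the one remaining case, use the identity $\varphi(y)+\varphi(-y)=y^2$, valid at level $0$. It gives $E(T_r)-E(T)=g(r)-g(1)+(1-r^2)\beta$. The derivative at $r=1$ is $8-2\beta\ge4$, so again $T$ is not a local minimizer. $\square$

### B.2 Up to $D+1$ classes (corollary 3)

Suppose $T$ is a local minimizer with $E(T)>0$. By theorem 1(ii) it has rank $D$, so the linear dependences among its vectors form a space of dimension $N-D\le1$.

Let $(1,2)$ be a pair of largest force, and put $f=F(s_{12})>0$. Stationarity in $t_i$ on the sphere gives, for $i=1,2$,

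$$\sum_{k\ne i}F(s_{ik})\,t_k=\mu_it_i,\qquad \mu_i=\sum_{k\ne i}s_{ik}F(s_{ik})\ge f\big(s_{12}+(N-2)\gamma\big)>-f,$$

where the inequalities come from (3) and (4). These two non-zero dependences have coefficient vectors

$$\big(-\mu_1,\ f,\ F(s_{13}),\dots,F(s_{1N})\big),\qquad\big(f,\ -\mu_2,\ F(s_{23}),\dots,F(s_{2N})\big).$$

They must be proportional, so $\mu_1\mu_2=f^2$. Since both $\mu_i$ exceed $-f$, both are positive. The first vector is therefore a negative multiple of the second.

Forces are non-negative, so $F(s_{1k})=0$ for all $k\ge3$. The first dependence becomes $ft_2=\mu_1t_1$, which gives $t_1=t_2$ and contradicts theorem 2. Hence $E(T)=0$, and $T$ is a regular simplex by theorem 1(i). $\square$
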